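# Exact Training Times in the Large Depth Limit, and a Learning Rate Schedule that Makes Them Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou, Doucet and Rousseau (2019) proved that the Neural Tangent Kernel (NTK) degenerates with depth. They also observed that SGD succeeds only in a *passband* of learning rates, whose lower edge they left unexplained. In this paper we determine what the degeneracy costs. For infinitely wide ReLU and Tanh networks trained by one-pass SGD with a constant learning rate, we compute the exact large depth limit of the test loss. This gives both edges of the passband and the optimal training time. The depth that can be trained in $T$ steps is logarithmic in $T$ off the Edge of Chaos (EOC), linear on it, and exponential for scaled ResNets.

We then prove that none of these limits is intrinsic. If the learning rate alternates between two explicit values before a final decay, plain SGD comes arbitrarily close to the Bayes risk in a number of steps independent of the depth, in every phase. On the EOC and in the chaotic phase, the infinitely deep network attains the minimax rate on the sphere. Outside the ordered phase, our results require the dimension of the inputs to exceed an explicit threshold.

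## 1 Introduction

How deep a network can SGD train, and how does the answer depend on the initialization? The usual answers come from quantities computed at initialization, and their link with the test loss is then checked by experiment. We answer the question for the test loss itself, taking the width to infinity first and the depth second.

**Degeneracy of the NTK.** A wide network trains like a linear model whose kernel is the NTK (Jacot et al., 2018). Hayou et al. (2019) showed that the normalized NTK tends to a constant off the diagonal as the depth $L$ grows. The convergence is exponential in the ordered and chaotic phases and polynomial on the EOC. They concluded that the NTK regime is trivial at infinite depth. Huang et al. (2020) and Martens et al. (2021) reach similar conclusions, and the standard remedies modify the network (Hayou et al., 2021; Martens et al., 2021).

**Information propagation.** Off the EOC, correlations between inputs converge over a depth scale $\xi_c$ (Poole et al., 2016; Schoenholz et al., 2017). Schoenholz et al. found experimentally that networks can be trained up to a depth of about $6\xi_c$.

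**The learning rate passband.** On the EOC, Hayou et al. (2019) predicted and observed that the largest useful learning rate scales as $1/L$. They also observed that the smallest useful one hardly depends on $L$, and left this as an open question.

**Contributions.**

- We identify the leading input-dependent term of the NTK in each phase, and show that it is a universal kernel (Theorem 1).
- We compute the limiting test loss of SGD with a constant learning rate. This explains both edges of the passband and gives the optimal training time, including its constant (Theorem 2). Off the EOC, the trainable depth is of order $\xi_c\log T$ (Corollary 1).
- We give a data-independent learning rate schedule for which the number of steps, and hence of samples, stays bounded as $L\to\infty$ (Theorem 3). A degenerate NTK therefore does not imply that the NTK regime cannot learn.

*Table 1: Cost of reaching a fixed test loss, strictly between the Bayes risk and the loss of the best constant. The constant $C$ depends on the entry, the network, the data and the target loss.*

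| Network | Steps, best constant rate | Depth trainable in $T$ such steps | Steps, alternating rates |
|---|---|---|---|
| Tanh, ordered or chaotic | $\sim Ce^{L/\xi_c}/L$ | $\sim\xi_c\log T$ | $O(1)$ |
| ReLU, ordered | $\sim Ce^{L/(2\xi_c)}$ | $\sim2\xi_c\log T$ | $O(1)$ |
| EOC, or ResNet | $\sim CL$ | $\sim CT$ | $O(1)$ |
| Scaled ResNet | $\sim C\log L$ | $e^{(C+o(1))T}$ | $O(1)$ |

**Related work.** The closest work is that of Xiao et al. (2020), who expand the NTK at large depth on a fixed dataset. They identify exponential scales of the kind in Table 1 and use the condition number as a proxy for training time. They find that the interpolating predictor survives in the ordered phase and collapses in the other two. Yang and Salman (2019) predict the largest stable learning rate from the spectrum of the NTK.

Theorem 1 has two further precedents. Radhakrishnan et al. (2023) obtain a singular infinite-depth kernel for centred activations without biases, and our chaotic case is its analogue with biases. They deduce consistent classification for specially designed activations. Terjék and González-Sánchez (2025) approximate the ReLU NTK on the EOC by an inverse distance.

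The guarantees of Wang et al. (2021) and St-Arnaud et al. (2025) for deep ReLU networks use a sample size that grows with the depth. To our knowledge, neither the limiting loss of Theorem 2 nor depth-independent regression with standard critical or chaotic networks was known.

Our schedule borrows the idea that cyclical steps can exploit a spectral gap, known for full-batch methods (Oymak, 2021; Goujaud et al., 2022). Karakida et al. (2019) remove the outlying eigenvalue in another way, by centring the output.

## 2 Neural Networks and SGD in the NTK Regime

Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. All layers have width $n$, and all parameters are initialized as independent $\mathcal N(0,1)$ variables. The first layer is $y^1=\sigma_1W^1x+\sigma_bb^1$. We consider two architectures.

**Feedforward networks (FFNN).** Here
$$y^{l+1}=\tfrac{\sigma_w}{\sqrt n}W^{l+1}\phi(y^l)+\sigma_bb^{l+1}.$$
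We allow Tanh with any $\sigma_b,\sigma_w>0$, ReLU with $\sigma_b>0$ and $0<\sigma_w<\sqrt2$, and ReLU with $(\sigma_b,\sigma_w)=(0,\sqrt2)$. In each case the variance map has a fixed point $q>0$. We normalize the inputs by choosing $\sigma_1^2+\sigma_b^2=q$. The correlation function is
$$f(c)=q^{-1}\big(\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt qZ)\phi(\sqrt qZ')]\big),$$
where $Z,Z'$ are standard Gaussians with correlation $c$. The network is ordered if $f'(1)<1$, on the EOC if $f'(1)=1$, and chaotic if $f'(1)>1$. We set $p_l=1$.

**Residual networks.** Here $\phi$ is ReLU, $\sigma_b=0$, $\sigma_1=q=1$, $\sigma_w>0$, and
$$y^{l+1}=y^l+a_{l+1}\tfrac{\sigma_w}{\sqrt n}W^{l+1}\phi(y^l).$$
The standard ResNet has $a_l=1$, and the scaled ResNet of Hayou et al. (2019) has $a_l=l^{-1/2}$. We let $f$ be the correlation function of ReLU on the EOC, and set $p_l=a_{l+1}^2\sigma_w^2/(2+a_{l+1}^2\sigma_w^2)$.

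We call ResNets, scaled ResNets and FFNNs on the EOC *critical*.

The output $F(x,\theta)$ is a fixed Gaussian projection of $y^L(x)$, scaled to have limiting variance one at initialization. We subtract its initial value, as in Chizat et al. (2019). The limiting correlation $c^l$ and NTK $K^l$ are functions of $u=x\cdot x'$. With $c_0=\sigma_b^2/q$ and $f_l(c)=(1-p_l)c+p_lf(c)$, they satisfy
$$c^1=K^1=c_0+(1-c_0)u,\qquad c^{l+1}=f_l(c^l),\qquad K^{l+1}=f_l'(c^l)K^l+p_lf(c^l).\tag{1}$$
These are the standard recursions (Jacot et al., 2018; Yang, 2020), divided by the variance of the layer. For ResNets the last term is the covariance of the new block, as in the appendix version of Lemma 3 of Hayou et al. (2019). Their main text uses the covariance of the whole layer, which leads to different normalizing factors.

At step $t$, SGD draws a fresh sample $(x_t,z_t)$ and takes a gradient step of size $\eta_t$ on $\frac12(F(x_t,\theta)-z_t)^2$. For a function $G$ of $u$, write $G_x(x')=G(x\cdot x')$. The *NTK regime* is the recursion
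$$F_0=0,\qquad F_{t+1}=F_t-\eta_t\big(F_t(x_t)-z_t\big)K^L_{x_t}.\tag{2}$$
Some of our learning rates exceed the stability threshold, so we record that (2) remains the correct limit. The proof is in the appendix.

**Lemma 1 (Infinite-width limit).** *Fix the depth, an input $x$, and any finite sequence of samples and learning rates. The SGD iterates satisfy $F(x,\theta_t)\to F_t(x)$ in probability as $n\to\infty$.*

The samples are i.i.d. copies of $(x,z)$, where $x\sim\rho$ and $\mathbb Ez^2<\infty$. Let $F^*(x)=\mathbb E[z\mid x]$. We assume that the Bayes risk $R^*=\mathbb E(z-F^*(x))^2$ is positive. The *test loss* is $R_t=\mathbb E(F_t(x)-z)^2$, where the expectation includes the training samples.

For functions, $\|\cdot\|$ is the norm of $L^2(\rho)$, and $P$ is the projection onto the subspace $L_0^2(\rho)$ of mean-zero functions. The symbol $\asymp$ denotes two-sided bounds up to constants. Constants never depend on $L$ or $u$ unless indicated.

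## 3 Asymptotic Neural Tangent Kernel: the Second Term

For a critical network, let $H_L=1+\sum_{l<L}p_l$. Thus $H_L=L$ for an FFNN, $H_L\sim p_1L$ for a ResNet, and $H_L\sim\frac12\sigma_w^2\log L$ for a scaled ResNet. Put $\alpha=\frac12$ for ReLU and $\alpha=1$ for Tanh. Then $\lambda=1/(2+1/\alpha)$ takes the values $\frac14$ and $\frac13$ found by Hayou et al. (2019).

For the other networks, let $c^*$ be the stable fixed point of $f$, and put $\chi=f'(c^*)\in(0,1)$ and $\xi_c=1/\log(1/\chi)$. In the ordered phase $c^*=1$. In the chaotic phase we put $\alpha=\log(1/\chi)/\log f'(1)$.

We split the kernel into a constant and a remainder,
$$K^L(u)=\kappa_L+g_L\Psi^L(u),\qquad\kappa_L=K^L(0),$$
with the gain $g_L$ given in the following theorem.

**Theorem 1 (Infinite-depth kernel).** *The constant $\kappa_L$ has the following asymptotics, and we define $g_L$ and $\nu$ by the same table.*

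| Network | $\kappa_L\sim$ | $g_L$ | $\nu$ |
|---|---|---|---|
| Critical | $\lambda H_L$ | $1$ | $\alpha$ |
| Tanh, ordered | $1/(1-\chi)$ | $L\chi^L$ | $0$ |
| ReLU, ordered | $1/(1-\chi)$ | $\chi^{L/2}$ | $0$ |
| Tanh, chaotic | $c^*/(1-\chi)$ | $L\chi^L$ | $1+\alpha$ |

1. *$\Psi^L$ converges locally uniformly on $(-1,1)$ to a series $\Psi(u)=\sum_{j\ge1}\psi_ju^j$ with every $\psi_j>0$. In the ordered phase the convergence is uniform on $[-1,1]$.*
2. *$|\Psi^L(u)|\le C(1-|u|)^{-\nu}$ for all $L$ and all $|u|<1$.*
3. *For critical and chaotic networks, $\Psi'(u)\asymp(1-u)^{-1-\alpha}$ on $[0,1)$, and $\Psi'$ is bounded on $(-1,0]$.*

On the EOC this gives $K^L/L=\kappa_L/L+\Psi/L+o(1/L)$. The correction of order $\log(L)/L$ found by Hayou et al. (2019) thus lies entirely in the constant $\kappa_L$. For ReLU, the part that depends on the inputs behaves like $1/|x-x'|$ near the diagonal.

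In every case, the ratio $\epsilon_L=g_L/\kappa_L$ tends to zero. The following assumption makes the singularity of $\Psi$ square integrable, and is in force from now on.

**Assumption 1.** *If $\nu>0$, there are $d_0>4\nu$ and $C$ such that $\rho\{x':|x'-x|\le r\}\le Cr^{d_0}$ for all $x\in\mathbb S^d$ and $r>0$.*

Nothing is assumed in the ordered phase. Critical networks require a dimension above 2 for ReLU and above 4 for Tanh. The inputs may lie on a submanifold.

Define operators on $L_0^2(\rho)$ by $\mathcal A_Lv=P\int v(x)\Psi_x^L\,d\rho(x)$ and $\mathcal Av=P\int v(x)\Psi_x\,d\rho(x)$.

**Lemma 2 (Universality).** *We have $\sup_{L,x}\|\Psi^L_x\|<\infty$ and $\sup_x\|\Psi_x^L-\Psi_x\|\to0$. The operators $\mathcal A_L$ and $\mathcal A$ are positive semidefinite, $\mathcal A_L\to\mathcal A$ in norm, and $\mathcal A$ is injective.*

It follows that the function
$$B(\tau)=\|e^{-\tau\mathcal A}PF^*\|^2$$
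is continuous and convex. If $F^*$ is not constant, it decreases strictly from $\operatorname{Var}F^*$ to $0$. It does not involve the depth.

## 4 Learning Rate Passband

In this section $\eta_t=\eta>0$ is constant. Fix a target loss $\ell$ with $R^*<\ell<\operatorname{Var}z$. The *training time* $T_L(\ell)$ is the least $T$ for which some $\eta$ gives $R_T\le\ell$ at depth $L$.

**Theorem 2 (Exact loss and training time).** *Let $L\to\infty$, with $\eta$ and $T$ depending on $L$.*

1. *If $\eta\kappa_L\to\beta\in[0,2)$ and $\eta g_LT\to\tau\in(0,\infty)$, then*
$$R_T\longrightarrow\frac{R^*+B(\tau)}{1-\beta/2}.\tag{3}$$
2. *If $\liminf\eta\kappa_L\ge2$ and $T\to\infty$, then $R_T\to\infty$.*
3. *The training time satisfies*
$$T_L(\ell)\sim\Lambda\,\frac{\kappa_L}{g_L},\qquad\text{where}\quad\Lambda=\min_{\tau:\,B(\tau)<\ell-R^*}\ \frac{\ell\,\tau}{2(\ell-R^*-B(\tau))}\in(0,\infty).$$

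Formula (3) describes the passband. If $\epsilon_LT\to\omega\in(0,\infty)$, the limiting loss is at most $\ell$ exactly when
$$R^*+B(\omega\beta)\le\ell(1-\beta/2).$$
By convexity these values of $\beta$ form an interval, which is nonempty exactly when $\omega\ge\Lambda$. Let $\tau_\ell$ solve $B(\tau_\ell)=\ell-R^*$. As $\omega\to\infty$, the endpoints correspond to the learning rates
$$\eta_-\sim\frac{\tau_\ell}{g_LT},\qquad\eta_+\sim\frac{2(1-R^*/\ell)}{\kappa_L}.$$

On the EOC, $g_L=1$ and $\kappa_L\sim\lambda L$. The upper edge therefore scales as $1/L$, while **the lower edge does not depend on the depth**. This answers the question of Hayou et al. (2019) for one-pass SGD in the linear model that they used for the upper edge. Off the EOC the roles are exchanged: the upper edge is fixed and the lower edge rises exponentially.

Inverting part 3 gives the depth at which the passband closes.

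**Corollary 1 (Trainable depth).** *Let $L^*(T)$ be the largest $L$ with $T_L(\ell)\le T$. As $T\to\infty$:*

- *for ordered or chaotic Tanh networks, $L^*=\xi_c(\log T+\log\log T)+O(1)$;*
- *for ordered ReLU networks, $L^*=2\xi_c\log T+O(1)$;*
- *on the EOC and for standard ResNets, $L^*\sim T/(\lambda p_1\Lambda)$;*
- *for scaled ResNets, $\log L^*\sim8T/(\sigma_w^2\Lambda)$.*

The first statement has the form of the empirical rule of Schoenholz et al. (2017), with the factor six replaced by the logarithm of the number of steps.

## 5 Training at Infinite Depth

We now leave the passband on every other step. Given $N\ge1$ and $\delta>0$, run (2) for $3N$ steps with the learning rates
$$\underbrace{\frac{\delta}{g_L},\ \frac1{\kappa_L},\ \dots,\ \frac{\delta}{g_L},\ \frac1{\kappa_L}}_{N\text{ pairs}},\quad\frac1{\kappa_L},\ \frac1{2\kappa_L},\ \dots,\ \frac1{N\kappa_L}.\tag{4}$$
The network and the loss are unchanged, and each step still uses one sample. The long step $\delta/g_L$ exceeds the stability threshold $2/\kappa_L$ by a factor that diverges with $L$.

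**Theorem 3 (Depth-independent training).** *For every network of Section 2, SGD with the schedule (4) has the following properties.*

1. *For fixed $N$ and $\delta$, the output $F_{3N}$ converges in mean square as $L\to\infty$. In particular its test loss has a limit $R^\infty(N,\delta)$.*
2. *$R^\infty(N,N^{-2/3})\to R^*$ as $N\to\infty$. Hence, for every $\ell>R^*$, a single value of $N$ achieves test loss $\ell$ at all sufficiently large depths.*
3. *Suppose that the network is critical or chaotic and that $\rho$ is uniform on $\mathbb S^d$, with $d>4\nu$. Let $s>0$, and assume that the spherical harmonic components of $F^*$ satisfy $\sum_k(1+k)^{2s}\|F_k^*\|^2\le1$. With $\delta=N^{-(2s+2\alpha)/(2s+d)}$,*
$$R^\infty(N,\delta)-R^*\le C\,N^{-2s/(2s+d)}\qquad\text{for }N\ge N_0,$$
*where $C$ and $N_0$ depend only on the network, $d$, $s$ and $R^*$.*

The rate in part 3 is the classical minimax rate for smoothness $s$ in dimension $d$ (Stone, 1982).

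For a critical network, $K^L/H_L$ tends to $1$ on the diagonal and to $\lambda$ off it. The kernel interpolant of the same $3N$ samples therefore tends to a constant at almost every new input. This is the failure of NTK training shown by Hayou et al. (2019). Theorem 3 shows that SGD can succeed on these samples with the same frozen kernel, so such a gap does not by itself require feature learning.

The guarantee transfers to finite networks. Suppose that $|z|\le1$, and clip the final prediction to $[-1,1]$. By Lemma 1 and bounded convergence, the test loss of the width-$n$ network has a limit at most $R_{3N}$ as $n\to\infty$.

## 6 Conclusion and Limitations

With a constant learning rate, the training time is asymptotically proportional to $\kappa_L/g_L$. This quantifies the benefit of the EOC and of residual scaling. With an alternating learning rate the dependence on depth disappears, and the NTK regime has an infinite-depth limit that learns.

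We take the width to infinity first and do not bound the width needed at a given depth. Each long step temporarily shifts the output by an amount of order $\kappa_L/g_L$. Off the EOC this is exponential in $L$, so there the theorem is a statement of principle and not a practical method.

We treat one-pass training with the quadratic loss, normalized inputs and zero initial output. The experiments that motivated Theorem 2 used finite networks and often several epochs, which we do not cover. We also leave open inputs of dimension at most $4\nu$, and ReLU feedforward networks with diverging variance.

## 7 Proof Techniques

**Theorem 1.** We differentiate (1) in $u$. This removes the constant and leaves a sum of positive terms, so no cancellation has to be controlled. For feedforward networks, the limits are built from the classical Abel and Koenigs functions of the generating function $f$ (Athreya and Ney, 1972). Liang and Tran-Bach (2022) describe this link between deep kernels and branching processes.

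**Theorem 2.** The mean of the error evolves at speed $\eta\kappa_L$ and reaches a noisy equilibrium, which gives the denominator of (3). The centred error evolves at the much smaller speed $\eta g_L$, which gives the numerator.

**Theorem 3.** A long step adds a useful multiple of $\Psi^L_x$ and a very large constant. A constant takes the same value at every input, so one new sample suffices to remove it, and the step $1/\kappa_L$ does so. The risk bound then follows the usual bias and variance analysis of kernel SGD (Dieuleveut and Bach, 2016). In part 3 the operator $\mathcal A$ has infinite trace, a setting in which SGD eventually diverges (Velikanov et al., 2023). Our choice of $\delta$ keeps it stable for $N$ pairs of steps.

## 8 Proofs

### 8.1 Proof of Theorem 1: the infinite-depth kernel

We use the properties of $f$ in Fact 1 of the appendix. Let $u\in[0,1)$, $\gamma_l=1-c^l$ and $\Pi_{i,l}=\prod_{j=i}^{l-1}f_j'(c^j)$. Then $(c^l)'=(1-c_0)\Pi_{1,l}$. Recursion (1) and convexity give
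$$K^l=c^1\Pi_{1,l}+\sum_{i<l}p_if(c^i)\Pi_{i+1,l},\qquad f_l'(c^l)\le\frac{\gamma_{l+1}}{\gamma_l}\le f_l'(1).\tag{5}$$
Differentiating (1) and dividing by $(c^{l+1})'$ gives a telescoping sum:
$$(K^L)'=(1-c_0)\,\Pi_{1,L}\,S_L,\qquad S_L=1+\sum_{l<L}p_l\,\frac{f''(c^l)K^l+f'(c^l)}{f_l'(c^l)}.\tag{6}$$
All denominators are at least $f'(0)>0$. Below, $\sim$ refers to fixed $u$, whereas $\asymp$ and the inequalities are uniform in $u$.

**Critical networks.** Put $\Delta(c)=f(c)-c$, which is positive on $[0,1)$. For some $a>0$, as $\gamma\to0$,
$$f''(1-\gamma)\sim a\alpha(1+\alpha)\gamma^{\alpha-1},\qquad\Delta(1-\gamma)\sim a\gamma^{1+\alpha}.$$
Since $p_l\le1$ and $H_l\to\infty$, we have $\sum_lp_lH_l^{-2}<\infty$, and $\sum_{l<L}p_lH_l^k\sim H_L^{k+1}/(k+1)$ for $k\ge0$.

We have $\gamma_{l+1}=\gamma_l-p_l\Delta(c^l)\asymp\gamma_l$. By the mean value theorem, $\gamma_{l+1}^{-\alpha}-\gamma_l^{-\alpha}\asymp p_l$, and this difference is asymptotic to $a\alpha p_l$. With $w=(1-u)^{-\alpha}$, summation gives
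$$\gamma_l^{-\alpha}\asymp w+H_l,\qquad\gamma_l^{-\alpha}\sim a\alpha H_l.\tag{7}$$
Since $f_l'=1+p_l\Delta'$, Taylor's formula gives, for some $\tilde c\in[c^l,c^{l+1}]$,
$$\zeta_l:=\frac{\Delta(c^{l+1})}{f_l'(c^l)\Delta(c^l)}=1+\frac{p_l^2\Delta(c^l)f''(\tilde c)}{2f_l'(c^l)}\in\big[1,\,1+Cp_lH_l^{-2}\big].$$
Thus $\prod_l\zeta_l$ converges and is bounded uniformly in $u$. It follows that
$$\Pi_{1,l}=\frac{\Delta(c^l)}{\Delta(c^1)\prod_{j<l}\zeta_j}\asymp\Big(\frac{w}{w+H_l}\Big)^{1+1/\alpha},\qquad\Pi_{1,l}\sim C(u)H_l^{-1-1/\alpha}.\tag{8}$$
Inserting $\Pi_{i+1,l}=\Pi_{1,l}/\Pi_{1,i+1}$ into (5) yields $K^l\sim\lambda H_l$. Also $K^l\le H_l$, because $f\le1$ and $f_l'\le1$.

By (7), the $l$-th term of $S_L$ is asymptotic to $p_l\lambda(1+\alpha)(a\alpha H_l)^{1/\alpha}$. Therefore
$$S_L\sim\frac\lambda a(a\alpha H_L)^{1+1/\alpha}\sim\frac{\lambda}{\Delta(c^L)},\qquad S_L\le CH_L^2(w+H_L)^{1/\alpha-1}.$$
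Combining this with (6) and (8),
$$(K^L)'\to\frac{\lambda(1-c_0)}{\Delta(c^1)\prod_j\zeta_j}\asymp(1-u)^{-1-\alpha},\qquad(K^L)'\le C(1-u)^{-1-\alpha}.$$

**Ordered phase.** By (5), $\gamma_l\le\chi^{l-1}$. For both activations,
$$0\le1-f'(c^l)/\chi\le C\sqrt{\gamma_l},$$
which is summable uniformly in $u$. Hence $\Pi_{1,l}/\chi^l$ and, by (5), $\gamma_l/(\chi^l(1-u))$ are $\asymp1$ and converge. Moreover $K^l\le1/(1-\chi)$ and $K^l\to1/(1-\chi)$.

For Tanh, the terms of $S_L$ are bounded and converge to a positive number independent of $u$. So $(K^L)'/(L\chi^L)$ is bounded and has a positive limit.

For ReLU, the $l$-th term is $O(\gamma_l^{-1/2})$ and is asymptotic to a fixed multiple of $\gamma_l^{-1/2}$. These terms grow geometrically, so $S_L$ is $O(\gamma_L^{-1/2})$ and is asymptotic to a fixed multiple of $\gamma_L^{-1/2}$. Thus $(K^L)'/\chi^{L/2}$ has a positive limit and is at most $C(1-u)^{-1/2}$.

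**Chaotic phase.** Let $\chi_1=f'(1)>1$, and define $j_0\ge0$ by $\chi_1^{-j_0-1}<1-u\le\chi_1^{-j_0}$.

By (5), $\gamma_l\le\chi_1^{l-1-j_0}$. As $\log f'$ is Lipschitz on $[0,1]$, we get $\sum_{l\le j_0}|\log(f'(c^l)/\chi_1)|\le C$. The lower bound in (5) then shows that $\gamma_{j_0+1}\ge1/C$. From that layer on, $c^l$ converges to $c^*$ at a uniform geometric rate, so $\sum_{l>j_0}|\log(f'(c^l)/\chi)|\le C$.

Up to a constant factor, we may therefore replace $f'(c^j)$ in any $\Pi_{i,l}$ by $\chi_1$ for $j\le j_0$ and by $\chi$ for $j>j_0$. Since $(\chi_1/\chi)^{j_0}\asymp(1-u)^{-1-\alpha}$, we obtain
$$\frac{\Pi_{1,L}}{\chi^L}\le C(1-u)^{-1-\alpha},\qquad\lim_L\frac{\Pi_{1,L}}{\chi^L}\asymp(1-u)^{-1-\alpha},\qquad K^l\le C\chi_1^{j_0}\le\frac C{1-u}.$$
Also $K^l\to c^*/(1-\chi)$. Hence $S_L/L$ is at most $C/(1-u)$ and converges to a positive number independent of $u$. It follows that $(K^L)'/(L\chi^L)$ is at most $C(1-u)^{-2-\alpha}$ and has a limit $\asymp(1-u)^{-1-\alpha}$.

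**Conclusion.** In every case $(\Psi^L)'$ has nonnegative Taylor coefficients and converges on $[0,1)$. By Vitali's theorem, such a sequence converges locally uniformly in the unit disc, to a series with nonnegative coefficients. Integrating from $0$ gives the convergence of $\Psi^L$.

Integrating the upper bounds and using $|\Psi^L(u)|\le\Psi^L(|u|)$ gives part 2. In the ordered phase the bound on the derivative is integrable, so the convergence is uniform on $[-1,1]$.

The asymptotics of $S_L$ also show that $\Psi'=\lim_LA_L\Pi_{1,L}$ for constants $A_L$ independent of $u$, with an extra factor $(1-c^L)^{-1/2}$ for ordered ReLU. All these factors have nonnegative coefficients. Hence $\Psi'=f_2'(c^2)\,G$, where $G$ has nonnegative coefficients and $G(0)>0$. Now $f_2'$ is not a polynomial, and $c^2(u)$ has positive constant and linear coefficients. So every coefficient of $f_2'(c^2)$ is positive, and every $\psi_j>0$.

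Finally, $f_1$ has positive coefficients of both parities, so $\max_{u\in[-1,0]}|c^2(u)|<1$. Choose $u_0\in(0,1)$ with $c^2(u_0)$ above this maximum. For $u\le0$ and $j\ge2$ we then have $|c^j(u)|\le c^j(u_0)$, and so $|\Pi_{1,L}(u)|\le C\Pi_{1,L}(u_0)$. In the critical and chaotic cases this gives $|\Psi'(u)|\le C\Psi'(u_0)$, which completes part 3. ∎

### 8.2 Proof of Lemma 2: universality

If $\nu=0$, the first two claims follow from uniform convergence. Otherwise, use $1\mp x\cdot x'=\frac12|x\mp x'|^2$. By Theorem 1 and Assumption 1, the caps of radius $r$ around $\pm x$ contribute $O(r^{d_0-4\nu})$ to $\|\Psi_x^L\|^2$ and to $\|\Psi_x\|^2$, uniformly in $x$ and $L$. Outside these caps the convergence is uniform. This proves the first two claims, which imply $\mathcal A_L\to\mathcal A$.

For $v\in L_0^2(\rho)$, dominated convergence gives
$$\langle v,\mathcal Av\rangle=\sum_{j\ge1}\psi_j\Big|\int x^{\otimes j}v(x)\,d\rho(x)\Big|^2\ge0,$$
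and similarly for $\mathcal A_L$. If the sum vanishes, then $v$ is orthogonal to every polynomial, so $v=0$. ∎

### 8.3 Proof of Theorem 2: the passband

Put $\beta_L=\eta\kappa_L$ and $\delta=\eta g_L=\epsilon_L\beta_L$. Write $F_t-F^*=m_t+v_t$, with $m_t\in\mathbb R$ and $v_t\in L^2_0(\rho)$. Let $r_t=F_t(x_t)-z_t$, $M_t=\mathbb Em_t^2$ and $V_t=\mathbb E\|v_t\|^2$. Then
$$R_t=\mathbb Er_t^2=M_t+V_t+R^*.$$
The function $\bar\Psi^L(x)=\int\Psi^L_x\,d\rho$ is uniformly bounded by Lemma 2, and (2) reads
$$m_{t+1}=m_t-r_t\big(\beta_L+\delta\bar\Psi^L(x_t)\big),\qquad v_{t+1}=v_t-\delta r_tP\Psi^L_{x_t}.$$
The conditional mean of $r_t$ given the past is $m_t$. Squaring and using Lemma 2,
$$M_{t+1}=(1-\beta_L)^2M_t+\beta_L^2(V_t+R^*)+O\big(\epsilon_L\beta_L(1+\beta_L)R_t\big),\tag{9}$$
$$|V_{t+1}-V_t|\le C\delta(1+\delta)R_t.\tag{10}$$

**Step 1: large learning rates.** Suppose that $\liminf\beta_L\ge2$. For large $L$, (9) gives
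$$M_{t+1}\ge(1-o(1))M_t+V_t+R^*,$$
with $o(1)$ independent of $t$. Since $R^*>0$, we have $M_T\to\infty$ if $T\to\infty$. This proves part 2.

The same inequality gives $M_1\ge V_0+R^*=\operatorname{Var}z$. By induction, for large $L$,
$$M_t\ge\operatorname{Var}z\quad\text{for all }t\ge1.\tag{11}$$

**Step 2: stability.** In Steps 2 to 4, assume that $\beta_L\to\beta<2$ and $\delta T\to\tau\in[0,\infty)$. Then $\delta\to0$. For some $c>0$ and all large $L$, (9) gives
$$M_{t+1}\le(1-c\beta_L)M_t+3\beta_L(V_t+R^*).$$
Hence $M_t\le M_0+C\max_{i\le t}(V_i+R^*)$. With (10) and the discrete Gronwall inequality, this yields $\max_{t\le T}R_t\le C$.

**Step 3: the centred error.** Set $\tilde v_t=v_t-\epsilon_Lm_tP\bar\Psi^L$. Then
$$\tilde v_{t+1}=\tilde v_t-\delta r_tP\big(\Psi^L_{x_t}-\bar\Psi^L\big)+\epsilon_L\delta\,r_t\bar\Psi^L(x_t)P\bar\Psi^L.$$
The conditional mean of $r_tP(\Psi^L_{x_t}-\bar\Psi^L)$ is $\mathcal A_Lv_t$. By Step 2,
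$$\tilde v_{t+1}=(I-\delta\mathcal A_L)\tilde v_t+\delta U_t+\delta\epsilon_LZ_t,$$
where the $U_t$ are martingale differences and $\mathbb E\|U_t\|^2+\mathbb E\|Z_t\|^2\le C$. For large $L$, the operator $I-\delta\mathcal A_L$ is a contraction. Iterating, and using the orthogonality of martingale differences,
$$\mathbb E\big\|v_T-(I-\delta\mathcal A_L)^Tv_0\big\|^2\le C(\delta^2T+\epsilon_L^2)\to0.$$
Lemma 2 gives $(I-\delta\mathcal A_L)^T\to e^{-\tau\mathcal A}$. Since $v_0=-PF^*$, we conclude that $V_T\to B(\tau)$.

**Step 4: the mean.** Suppose that $\tau>0$, so that $\beta_LT=\delta T/\epsilon_L\to\infty$. Iterate (9), and use $V_{T-1-i}=V_T+O(\delta(i+1))$ from (10):
$$M_T=(1-\beta_L)^{2T}M_0+\sum_{i<T}(1-\beta_L)^{2i}\Big[\beta_L^2(V_T+R^*)+O\big(\beta_L^2\delta(i+1)+\epsilon_L\beta_L\big)\Big].$$
Because $(1-\beta_L)^2\le1-c\beta_L$, the first term vanishes in the limit and the error terms sum to $O(\delta+\epsilon_L)$. Thus
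$$M_T\to\frac{\beta}{2-\beta}\big(B(\tau)+R^*\big).$$
Adding $V_T+R^*$ gives (3).

**Step 5: the training time.** The function minimized in $\Lambda$ is positive and continuous on $(\tau_\ell,\infty)$, and tends to infinity at both ends. It therefore has a minimizer $\tau$.

Given $\omega>\Lambda$, take $T=\lceil\omega/\epsilon_L\rceil$ and $\beta_L=\tau/\omega$. The limit in (3) is then strictly below $\ell$. Hence $\limsup\epsilon_LT_L(\ell)\le\Lambda$.

Conversely, suppose that $\epsilon_LT_L(\ell)\to\omega$ along a subsequence, and choose learning rates that achieve the loss $\ell$. We have $T_L(\ell)\ge1$ because $R_0\ge\operatorname{Var}z>\ell$. By (11), $\limsup\beta_L<2$, so we may assume that $\beta_L\to\beta<2$. Put $\tau=\omega\beta$.

If $\tau=0$, Step 3 gives $\liminf R_T\ge R^*+B(0)=\operatorname{Var}z$, a contradiction. So $\tau>0$, and (3) gives $\beta\le2(\ell-R^*-B(\tau))/\ell$. Therefore $\omega=\tau/\beta\ge\Lambda$. ∎

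### 8.4 Proof of Theorem 3: training at infinite depth

**Step 1: the limiting recursion.** Consider one pair of steps, starting from $F$ and using the samples $(x,z)$ and $(x',z')$. Let $r=F(x)-z$ and $r'=F(x')-z'$. The long step produces
$$\tilde F=F-\delta r\big(\epsilon_L^{-1}+\Psi^L_x\big).$$
The short step subtracts $(\tilde F(x')-z')(1+\epsilon_L\Psi^L_{x'})$. The terms in $\epsilon_L^{-1}$ cancel exactly, leaving
$$F^+=F-\delta r\big(\Psi^L_x-\Psi^L_{x'}\big)-\big(r'-\delta r\,\Psi^L(x\cdot x')\big)\big(1+\epsilon_L\Psi_{x'}^L\big).\tag{12}$$
The $j$-th step of the final phase maps $F$ to $F-\frac rj(1+\epsilon_L\Psi_x^L)$.

The samples are independent of each other and of $F$. In particular, for any kernel $G$,
$$\mathbb E\big[r^2G(x\cdot x')^2\big]=\mathbb E\big[r^2\|G_x\|^2\big]\le\mathbb E[r^2]\,\sup_x\|G_x\|^2.$$
By Lemma 2, these affine maps of $F$ are therefore Lipschitz for the norm $(\mathbb E\|F\|^2)^{1/2}$, uniformly in $L$. They converge to the maps obtained by replacing $\Psi^L$ with $\Psi$ and $\epsilon_L$ with $0$. Composing finitely many of them proves part 1.

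**Step 2: a risk bound.** We now work with the limiting maps. We use the notation of Section 8.3, with the index $j=0,\dots,N$ counting pairs, and put $\bar\Psi(x)=\int\Psi_x\,d\rho$. Then (12) becomes
$$v_{j+1}=v_j-\delta rP(\Psi_x-\Psi_{x'}),$$
$$m_{j+1}=-(r'-m_j)+\delta r\big(\Psi(x\cdot x')-\bar\Psi(x)+\bar\Psi(x')\big).$$
The conditional mean of $rP(\Psi_x-\Psi_{x'})$ is $\mathcal Av_j$, whatever the value of $m_j$. Assume that $\delta\|\mathcal A\|\le1$, and put
$$\bar R=\max_{j\le N}R_j<\infty,\qquad\Gamma=4\delta^2\sum_{i<N}\sup_x\big\|(I-\delta\mathcal A)^iP\Psi_x\big\|^2.$$
The orthogonality of martingale differences gives
$$V_j\le\|(I-\delta\mathcal A)^jPF^*\|^2+\Gamma\bar R\le V_0+\Gamma\bar R.$$
Since $\mathbb E(r'-m_j)^2=V_j+R^*$, we also have $M_{j+1}\le2(V_j+R^*)+C\delta^2\bar R$. Therefore
$$\bar R\le3\,\mathbb Ez^2+(3\Gamma+C\delta^2)\bar R,$$
and $\bar R\le6\,\mathbb Ez^2$ as soon as $3\Gamma+C\delta^2\le\frac12$.

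The final phase leaves $v_N$ unchanged. It replaces the mean by minus the average of $N$ conditionally independent copies of $v_N(x)+F^*(x)-z$. These are centred, so the final mean has second moment $(V_N+R^*)/N$. Hence
$$R^\infty(N,\delta)-R^*\le\big\|(I-\delta\mathcal A)^NPF^*\big\|^2+6\,\mathbb Ez^2\Big(\Gamma+\frac1N\Big).\tag{13}$$

**Step 3: consistency.** Take $\delta=N^{-2/3}$. Lemma 2 gives $\Gamma\le C\delta^2N\to0$, so (13) applies for large $N$. Its first term is at most $B(\delta N)=B(N^{1/3})$, which tends to zero. This proves part 2.

**Step 4: the minimax rate.** By Appendix Lemma 1, $\mathcal A$ acts on harmonics of degree $k\ge1$ by the eigenvalue $\mu_k\asymp k^{2\alpha-d}$. By the addition formula, the degree-$k$ component of $\Psi_x$ has squared norm $\asymp k^{d-1}\mu_k^2$.

Put $k_*=N^{1/(2s+d)}$, so that $\delta N=k_*^{d-2\alpha}$. Since $d>4\nu\ge4\alpha$,
$$\Gamma\le C\sum_{k\ge1}k^{d-1}\min\{\delta\mu_k,\ \delta^2N\mu_k^2\}\le C\big(\delta k_*^{2\alpha}+\delta^2Nk_*^{4\alpha-d}\big)\le C\frac{k_*^d}N=Ck_*^{-2s}.$$
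So (13) applies for large $N$. Its first term is at most
$$\sum_{k\ge1}\|F_k^*\|^2e^{-c(k_*/k)^{d-2\alpha}}\le C\sum_{k\ge1}\|F_k^*\|^2\Big(\frac k{k_*}\Big)^{2s}\le Ck_*^{-2s}.$$
As $\mathbb Ez^2\le1+R^*$, part 3 follows. ∎

## Appendix

### A. Some facts on correlation functions and spherical harmonics

**Fact 1.** *The function $f$ is a power series with nonnegative coefficients and is not a polynomial. It satisfies $f(1)=1$, $f(0)>0$, $f'(0)>0$ and $f'(1)<\infty$. For Tanh, each derivative of $f$ is bounded on $[-1,1]$. For ReLU, $f''(c)=f'(1)/(\pi\sqrt{1-c^2})$.*

*If $f'(1)>1$, then $f$ has a unique fixed point $c^*\in(0,1)$, and $f'(c^*)<1$. The iterates of $f$ converge to $c^*$ geometrically, uniformly on compact subsets of $[0,1)$.*

The first part comes from the Hermite expansion of $\phi$ and the explicit formula for ReLU (Daniely et al., 2016; Hayou et al., 2019). The second follows from the strict convexity of $f$ on $[0,1]$.

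**Fact 2** (Funk–Hecke formula; see Azevedo and Menegatto, 2014). *Under the uniform probability on $\mathbb S^d$, the kernel $(x\cdot x')^j$ acts on spherical harmonics of degree $k$ by the eigenvalue*
$$\lambda_{j,k}=\mathbb P(X_j=k)\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{j+k+2}2)}{\Gamma(\frac{j+k+d+1}2)},$$
*where $X_j$ is a simple random walk and $\Gamma(\cdot)$ is the Gamma function.*

For $j,k\ge1$, Stirling's formula gives $\lambda_{j,k}\le Cj^{-d/2}e^{-k^2/(Cj)}$. It also gives $\lambda_{j,k}\ge cj^{-d/2}$ when $j\ge k^2$ and $j\equiv k\pmod2$.

### B. A technical lemma on the spectrum

**Appendix Lemma 1.** *In the setting of part 3 of Theorem 3, the eigenvalues $\mu_k=\sum_j\psi_j\lambda_{j,k}$ of $\mathcal A$ satisfy $\mu_k\asymp k^{2\alpha-d}$ for $k\ge1$.*

*Proof.* Let $J\ge1$ and $u=1-1/J$. Since $u^{j-1}\ge e^{-1}$ for $j\le J$, Theorem 1 gives
$$\sum_{j\le J}j\psi_j\le e\,\Psi'(u)\le CJ^{1+\alpha}.\tag{14}$$
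Summing over dyadic blocks and using Fact 2,
$$\mu_k\le C\sum_{i\ge0}2^{i(\alpha-d/2)}e^{-k^2/(C2^i)}\le Ck^{2\alpha-d}.$$

For the lower bound, the terms of $\Psi'(u)=\sum_jj\psi_ju^{j-1}$ with $j$ of a given parity sum to $\frac12(\Psi'(u)\pm\Psi'(-u))$. By part 3 of Theorem 1, this is at least $cJ^{1+\alpha}$ for $J\ge J_0$.

By (14), the terms with $j\le J/A$ contribute at most $C(J/A)^{1+\alpha}$. Those with $j>AJ$ contribute at most $C\sum_{i\ge0}(2^iAJ)^{1+\alpha}e^{-2^iA}$. Fix $A\ge J_0$ so large that these two bounds total at most $\frac c2J^{1+\alpha}$. Taking $J=Ak^2$ gives
$$\sum_{\substack{k^2<j\le A^2k^2\\ j\equiv k\ (\mathrm{mod}\ 2)}}\psi_j\ge c'k^{2\alpha}.$$
On this range $\lambda_{j,k}\ge c''k^{-d}$ by Fact 2, and the lower bound follows. ∎

### C. Proof of Lemma 1: the infinite-width limit

At initialization, the inner products of the gradients at finitely many inputs converge to $K^L$ (Yang, 2020). We claim that, for each input $x$ and each fixed radius $D$,
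$$\sup_{|\theta-\theta_0|\le D}\big|\nabla F(x,\theta)-\nabla F(x,\theta_0)\big|\to0\quad\text{in probability}.\tag{15}$$
Given (15), induction over the finitely many steps shows that $|\theta_t-\theta_0|=O_P(1)$. It also shows that $F(x,\theta_t)$ differs from its linearization at $\theta_0$ by $o_P(1)$, which proves the lemma.

All the bounds below are uniform on the ball in (15). The weight matrices have operator norm $O_P(\sqrt n)$. Forward induction then gives $|y^l|=O_P(\sqrt n)$ and $|y^l(\theta)-y^l(\theta_0)|=O_P(1)$. The backward vectors $G^l=\partial F/\partial y^l$ have norm $O_P(1)$.

The gradient with respect to $W^{l+1}$ is a fixed multiple of $G^{l+1}\phi(y^l)^\top/\sqrt n$, and similarly for $W^1$ and the biases. It therefore suffices to prove that $|G^l(\theta)-G^l(\theta_0)|=o_P(1)$. By backward induction, this reduces to
$$\big|\big(\phi'(y^l(\theta))-\phi'(y^l(\theta_0))\big)\odot Q\big|=o_P(1),\tag{16}$$
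where $Q=(W^{l+1})^\top G^{l+1}/\sqrt n$ is evaluated at $\theta_0$ and has norm $O_P(1)$.

At initialization, the coordinates of $y^l$ are Gaussian given the previous layer, with variance converging to a positive constant. Hence $\max_i|y_i^l|=O_P(\sqrt{\log n})$, and only $O_P(n^{3/4})$ coordinates lie within $n^{-1/4}$ of zero. At most $O_P(n^{1/2})$ coordinates move by $n^{-1/4}$ or more. So, for both activations, $\phi'$ changes by $O(n^{-1/4})$ outside a set of $O_P(n^{3/4})$ coordinates.

Now condition on $W^{l+1}\phi(y^l)$ and on all the other parameters, which together determine $G^{l+1}$. Then $Q$ is the sum of $O_P(n^{-1/2})\phi(y^l)$ and a centred Gaussian vector with coordinate variances $O_P(1/n)$. Thus $\max_i|Q_i|=O_P(\sqrt{\log n/n})$.

The left side of (16) is therefore $O_P(n^{-1/4}+n^{-1/8}\sqrt{\log n})$, which proves (15). ∎
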